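# Universal Modeling of Finitely Generated Sources of Positive Entropy in (2 + o(1)) log log t Bits

Claude

*Autonomous unpublished manuscript*

**Abstract**—A universal modeling algorithm for binary strings is presented. For every finitely generated stationary ergodic source it almost surely finds a smallest set of generating indices, and its per symbol ideal code length tends to the entropy. If the entropy is positive, its entire working storage after $t$ symbols is almost surely $2\log\log t+O(\log\log\log t)$ bits. The algorithm is deterministic, and it is given neither the time $t$ nor a ranking of the past symbols. No deterministic algorithm without an external clock that achieves either goal on all finitely generated sources of positive entropy can lower the constant 2 on any one of them. If only sources with strictly positive conditional probabilities need be handled, the best constant is 1.

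## I. INTRODUCTION

A universal compression algorithm has to store what it learns about the source. The algorithm of Ziv and Lempel [19] reaches the entropy of every stationary ergodic source, but its dictionary may grow almost in proportion to the string. Rissanen [14] introduced the algorithm Context in order to tie the size of the model to that of the source. His main theorem concerns finitely generated sources, in which a symbol depends on finitely many past positions. It states that the selected context is, with probability tending to one, the shortest initial piece of the sorted past that covers these positions, and that the per symbol code length tends to the entropy. He then argued informally that the tree of contexts can be kept bounded.

Both conclusions have since been sharpened. Context trees can be estimated with almost sure convergence (Csiszár and Talata [4], Garivier and Leonardi [5]), and the entropy can be approached at the optimal rate (Weinberger, Rissanen, and Feder [17], Willems, Shtarkov, and Tjalkens [18]). These methods count the symbols they read, so even with a bounded tree they occupy at least $\log t$ bits after $t$ symbols.

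The closest work on smaller storage belongs to inference with finite memory, surveyed in [1]. A fixed number of states leaves a positive error (Hellman and Cover [7], Leighton and Rivest [10]), and Kontorovich [9] showed that consistent estimation requires unbounded memory. Cover [3] obtained consistent tests with a few states by waiting for long runs, but his machines are told the time, as are the branching programs of [2]. The counter of Morris [12] keeps approximate time in about $\log\log t$ bits, but it consumes random numbers. None of these results determines the storage needed for the conclusions of Rissanen's theorem.

We determine it for deterministic algorithms that must keep their own time. At every finitely generated source of positive entropy the answer is $2\log\log t$, up to $O(\log\log\log t)$. The leading term does not depend on the size of the source, and it is exponentially smaller than the space taken by a single count. The price is slower convergence than in [17] and [18].

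Section II makes the notion of storage precise. Section III describes how the string itself can serve as a clock, and Section IV builds the model around this device. The theorems are stated in Section V and proved in the Appendix.

## II. MODELS AS MACHINES

Write $s^t=x(1)\cdots x(t)$ for the first $t$ symbols of a binary string. Logarithms are to base 2.

A *machine* has finite binary strings as its states. It starts in a state $M_0$ and moves by a fixed deterministic rule

$$M_t=\Phi(M_{t-1},x(t)).$$

We write $M\cdot y$ for the state reached from $M$ by reading the string $y$. Each state $M$ specifies a finite set $I(M)$ of positive integers and a number $0<q(M)<1$. The context selected for $x(t)$ is

$$z^*(t)=\big(x(t-i):i\in I(M_{t-1})\big),$$

and $q(M_{t-1})$ is the probability assigned to $x(t)=1$. Let $P(s^t)$ be the product of the probabilities assigned to the symbols of $s^t$. As in [14], we study the ideal code length $-\log P(s^t)$ and leave the coding unit aside.

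The *working storage* is the greatest length of a state used so far:

$$L(t)=\max_{u\le t}|M_u|. \tag{1}$$

None of $\Phi$, $I$, $q$ may depend on $t$. A machine that needs to know the time must record it in its state, where it is charged in (1). Our lower bounds place no computability requirement on these three functions.

## III. A PACING ALGORITHM

A model must be refined infinitely often, and to save storage the refinements should be very far apart. Counting $T$ symbols takes $\log T$ bits. Waiting for a run of about $\log T$ zeros takes only about $\log\log T$ bits, which is the principle behind [3] and [12]. A source may, however, forbid that run, and the machine would then wait forever.

It is always safe to wait for something that has already happened, because a stationary source repeats it. Morvai [13] used this fact to choose times at which to predict. We wait for the longest absence so far of a marker word to be matched.

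The algorithm, called Record, has parameters $D$ and $k$. Put $B_k=2^{2^k}$.

1) Store the last $D$ symbols as the marker $v$. Set the gap $g$, the record $R$, and the tie count $j$ to zero.

2) Read a symbol. If the last $D$ symbols equal $v$, set $g=0$. Otherwise increase $g$ by one.

3) If $g>R$, set $R=g$ and $j=0$. If instead $g=R$, increase $j$ by one.

4) Stop if $R=B_k$ or $j=4^k$. Otherwise return to Step 2.

For example, with $v=1$ and the input $0101001$, the triple $(g,R,j)$ runs through
$$(1,1,0),\ (0,1,0),\ (1,1,1),\ (0,1,1),\ (1,1,2),\ (2,2,0),\ (0,2,0).$$

The exit $j=4^k$ guarantees that Record stops. For a finitely generated source of positive entropy, the model below will use that exit only finitely often.

## IV. UNIVERSAL MODEL

The machine passes through levels $k=4,5,\ldots$. It has one design parameter, an integer $a\ge0$, and the least storage is obtained with $a=0$. At level $k$ put

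$$D=\lfloor\log\log k\rfloor,\qquad S=2^D\le\log k,\qquad N_k=kB_k^{6a}.$$

A shift register, initially filled with zeros, keeps the last $D+1$ symbols. Each level has three phases.

1) *Selection.* During $k$ symbols, count how often each word $w$ of length $D$ is followed by 0 and by 1. For each observed $w$, let $\hat\theta(w)$ be the fraction of ones. Call $I\subseteq\{1,\ldots,D\}$ acceptable if
$$|\hat\theta(w)-\hat\theta(w')|\le k^{-1/4} \tag{2}$$
whenever the observed pasts $w,w'$ agree at the indices in $I$. The full set is always acceptable. Choose an acceptable set with the fewest elements, breaking ties by the least value of $\sum_{i\in I}2^i$.

2) *Estimation.* During $N_k$ symbols, find the counts $c(0,z)$ and $c(1,z)$ in each context $z$ defined by the chosen set. Then replace the model in use by this set and the probabilities
$$q(z)=\frac{c(1,z)+1}{c(0,z)+c(1,z)+2}. \tag{3}$$

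3) *Waiting.* Run Record with parameters $D,k$, and then go to level $k+1$.

In all phases the outputs come from the model in use, which initially has $I=\emptyset$ and $q=1/2$. The state is the list of the current variables, where an integer of $b$ binary digits is written in a self-delimiting form of $b+O(\log(b+1))$ bits.

## V. MAIN THEOREM

Consider a stationary ergodic binary source $P^0$ with entropy $H$ per symbol. A finite set $I$ of positive integers *generates* it if the conditional distribution of $x(t)$ given the whole past is almost surely a function of $(x(t-i):i\in I)$. The source is *finitely generated* if such a set exists. Conditional probabilities 0 and 1 are allowed, and so is periodicity. The source is *positive* if all its conditional probabilities lie strictly between 0 and 1.

In [14] the generating set is also assumed to be unique. We drop that assumption throughout, and let $I^0$ be a generating set with the fewest elements, with ties broken as in Section IV.

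**Theorem 1:** Let the machine of Section IV, with $a=0$, read a string from any finitely generated source. Then almost surely

$$I(M_t)=I^0\quad\text{for all large }t, \tag{4}$$

$$-\frac1t\log P(s^t)\to H, \tag{5}$$

and

$$L(t)\le\begin{cases}2\log\log t+O(\log\log\log t),&H>0,\\ \log t+O((\log\log t)^2),&H=0.\end{cases} \tag{6}$$

If instead $a\ge1$ and $H>0$, then almost surely (4) holds, $L(t)=O(\log\log t)$, and

$$-\frac1t\log P(s^t)=H+O\big((\log t)^{-a}\big). \tag{7}$$

For the converse, say that a machine *learns* a source if at least one of the following holds:

- the probability that $I(M_t)$ generates the source tends to one;
- (5) holds in probability.

Each of the two conclusions of Rissanen's theorem implies one of these conditions.

**Theorem 2:** If a machine learns every finitely generated source of positive entropy, then on each such source, almost surely,

$$L(t)\ge2\log\log t-\log\log\log t-O(1). \tag{8}$$

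If a machine satisfies (5) in probability on a finitely generated source with $H=0$, then $L(t)\ge\log t-O(1)$ on that source.

**Corollary:** Among the machines that satisfy (4) and (5) for all finitely generated sources, the machine with $a=0$ has asymptotically least storage at every one of these sources. That storage is $(2+o(1))\log\log t$ if $H>0$, and $(1+o(1))\log t$ if $H=0$.

The last theorem shows what happens for a smaller and for a larger class of sources.

**Theorem 3:**

1) There is a machine that, on every positive finitely generated source, almost surely satisfies (4), (5), and $L(t)\le(1+o(1))\log\log t$.

2) Any machine that learns all positive finitely generated sources has $L(t)\ge\log\log t-O(1)$ almost surely on each of them.

3) For any machine as in part 2, there is a stationary ergodic source with $H\ge1/2$ on which $\limsup L(t)/\log t\ge1/2$ almost surely.

## VI. DISCUSSION

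Take a source generated by the indices 1 and 100, the example considered in [14]. With the past sorted by distance, Context has to reach depth 100, and each of its counts grows to about $\log t$ bits. Our machine eventually codes with the four true contexts. Selection by exhaustive search, as in (2), is routine, and we claim no practical speed for it. The new point is that selection and estimation together fit into the error term of (6). The leading term is spent on the gap $g$ and the record $R$.

Theorem 2 shows that the cost of both numbers is unavoidable. A part of the state graph in which the machine waits for a time comparable to a power of $t$ needs on the order of $\log t$ states. Moreover, a machine that can never be trapped is unlikely to wait in one such part for much longer than it has already run. It must therefore pass through nearly $\log t$ such parts, and so through nearly $(\log t)^2$ states.

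The factor 2 depends on the presence of forbidden strings in the class, as Theorem 3 shows. It also depends on determinism. If the encoder and decoder share fair coin flips, the waiting phase can look for $2^k$ consecutive zeros among the flips. The proof of Theorem 3, part 1, then gives $(1+o(1))\log\log t$ for every finitely generated source.

Finally, the convergence need not be slow by the standard of [19]. The mean per symbol redundancy of the Ziv–Lempel code on a nondegenerate memoryless source is of order $1/\log t$ (Louchard and Szpankowski [11]). With $a=2$, the almost sure error in (7) is of smaller order, and the storage is still $O(\log\log t)$.

## APPENDIX

For a finitely generated source let $m=\max(I^0\cup\{1\})$, and let $p$ be the least nonzero conditional probability of a symbol. A string is *possible* if it has positive probability. For $d\ge m$, the last $d$ symbols form an irreducible Markov chain on the possible words of length $d$, and its nonzero transition probabilities are at least $p$. We have $H=0$ exactly when this chain is one deterministic cycle. Constants may depend on the source and on $a$, and in almost sure statements also on the sample.

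**Lemma 1:** Almost surely every run of Record stops.

*Proof:* By Poincaré's recurrence theorem, almost surely every word that occurs in the sample occurs infinitely often. Suppose that a run never stops. Then $R$ is eventually constant. The sample contains an occurrence of $v$ followed by $R$ steps at which the last $D$ symbols differ from $v$. Each later repetition of this piece ends with $g=R$ and increases $j$. Hence $j$ reaches $4^k$, a contradiction. ∎

Thus $k\to\infty$, and all phases begin at finite stopping times.

**Lemma 2:** Almost surely, for all large $k$, level $k$ selects $I^0$, and in every possible context (3) is within $O(N_k^{-1/3})$ of the true probability.

*Proof:* Let $D\ge m$, and let $h_u$ be a fixed $\{0,1\}$-valued function of $x(u-D),\ldots,x(u)$. Let $Q$ be the transition matrix of the chain of $m$-words, and let $\Pi$ be the matrix whose rows are its stationary law. For a finite irreducible chain, periodic or not, the partial sums of $Q^i-\Pi$ are bounded.

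It follows that, given the past up to any time $r$, the conditional mean of $\sum_{r<u\le r'}(h_u-Eh_u)$ is $O(D)$, uniformly in $r'$ and $h$. Indeed, the first $D$ terms are each at most 1 in size. Every later $h_u$ may be replaced by its conditional mean given the $m$-word ending at $u-D-1$.

The Doob martingale of a sum of $n$ such terms therefore has initial value and increments $O(D)$. By Azuma's inequality and the strong Markov property, for every finite stopping time $\tau$,

$$\Pr\Big\{\Big|\sum_{u=\tau+1}^{\tau+n}h_u-nEh_1\Big|>n^{2/3}\Big\}\le2\exp(-cn^{1/3}/D^2), \tag{A1}$$

provided that $n^{2/3}$ exceeds a constant multiple of $D$.

Apply (A1) to the at most $4S$ counts of level $k$, with $n=k$ or $n=N_k$. The failure probabilities are summable in $k$, so almost surely all these counts are eventually accurate.

Every possible $D$-word has probability at least a constant times $p^D$, which is $(\log k)^{-O(1)}$. Hence all possible words are observed, and each $\hat\theta(w)$ has error $o(k^{-1/4})$. The true conditional probabilities take finitely many values. For large $k$, a subset of $\{1,\ldots,D\}$ therefore passes (2) exactly when it generates the source, and $I^0$ is selected. Its possible contexts have fixed positive probabilities, which gives the claim about (3). ∎

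**Lemma 3:** If $H>0$, the following hold almost surely.

a) For all large $k$, Record stops with $R=B_k$.

b) If time $t$ belongs to level $k$ and is large, every record reached up to time $t$ is at most $k^{O(1)}\log t$.

c) If time $t$ belongs to level $k$, then $\log t=O(B_k)$.

*Proof:* In the graph of possible $m$-words some vertex has two outgoing edges. Each edge lies on a simple cycle that omits the other. A sufficiently long word cannot occur in both of the periodic sequences spelled by these cycles. So for large $k$, whatever the marker $v$, the graph of possible $D$-words has a cycle avoiding $v$. This graph has at most $S$ vertices.

a) Condition on the past at the start of Record. The numbers of steps spent away from $v$ between successive visits to $v$ are independent copies of a variable $G$. A shortest path from $v$ to the avoiding cycle does not return to $v$, so $\Pr\{G\ge n\}\ge p^n$ for all $n$. We claim that

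$$\Pr\{G\ge R+1\mid G\ge R\}\ge p^S/S^2\qquad\text{for all }R\ge0. \tag{A2}$$

For $R<S$ this follows from the preceding bound. For $R\ge S$, any path $v,w_1,\ldots,w_R$ with all $w_i\ne v$ has $w_i=w_{i'}$ for some $i<i'\le S$. Traverse this loop twice. The result is a longer path avoiding $v$, with at least $p^S$ times the original probability. For fixed $(i,i')$ the operation is injective. Summing over the pairs gives
$$\Pr\{G\ge R\}\le S^2p^{-S}\Pr\{G\ge R+1\},$$
which is (A2).

For the tie count to reach $4^k$ at a given record $R$, the first $4^k-1$ new excursions with $G\ge R$ must all have $G=R$. Since $p^S/S^2\ge k^{-C}$ for a constant $C$, the probability of stopping through ties is at most

$$2^{2^k}\exp\big(-k^{-C}(4^k-1)\big).$$

This is summable in $k$.

b) From any vertex, $v$ is visited within the next $S$ steps with probability at least $p^S$. Put
$$n(t,S)=S\big\lceil3p^{-S}(S+\ln t)\big\rceil.$$
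The probability that $v$ is absent at the $n(t,S)$ times ending at $t$ is at most $t^{-3}e^{-3S}$. This is summable over $t$, over $D\ge m$, and over the possible words $v$ of length $D$. Almost surely, therefore, only finitely many such absences occur. These exceptions and the finitely many early levels contribute bounded records. Since $S\le\log k$, we have $n(t,S)\le k^{O(1)}\log t$.

c) Whatever the past, the next $S+B_k$ steps contain $B_k$ consecutive steps on the avoiding cycle with probability at least $p^{S+B_k}$. That event stops Record. Except with probability $e^{-k}$, the waiting phase thus lasts at most $k(S+B_k)\lceil p^{-S-B_k}\rceil$ symbols. Apply the Borel–Cantelli lemma and add the lengths of all phases up to level $k$. ∎

*Proof of Theorem 1:* Lemmas 1 and 2 give (4). Almost surely every symbol that occurs has true conditional probability at least $p$. At level $k$, its code length therefore differs from the negative logarithm of that probability by $O(N_{k-1}^{-1/3})$. The ergodic theorem now gives (5).

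Let $a=0$. Apart from $g$, $R$, and $j$, the state consists of $O(S)$ items of $O(\log k)$ bits each, or $O(\log^2k)$ bits in all. The tie count takes $2k+O(\log k)$ bits.

Suppose $H>0$, and let a large time $t$ belong to level $k$. By Lemma 3a and 3b, $B_{k-1}\le k^{O(1)}\log t$. Hence

$$2^k=O(\log\log t). \tag{A3}$$

Again by Lemma 3b, each of $g$ and $R$ takes at most $\log\log t+O(\log\log\log t)$ bits. By (A3), everything else takes $O(\log\log\log t)$ bits. This bounds $|M_t|$ for all large $t$ by an increasing function, and the first line of (6) follows.

Suppose $H=0$. The sample is periodic, and $R$ stays below its period. For large $k$, Record then stops through ties, after at least $4^k$ symbols. At level $k$ we thus have $4^{k-1}\le t$, which gives the second line of (6).

Finally let $a\ge1$ and $H>0$. The bound (A3) is unchanged. Once $I^0$ is being selected, the estimation phase and the model in use need a bounded number of counts. Each has $O(\log N_k)=O(2^k)$ bits, so $L(t)=O(\log\log t)$. By Lemma 3c, the error in the code length of $x(t)$ is

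$$O(N_{k-1}^{-1/3})=O(B_k^{-a})=O\big((\log t)^{-a}\big),$$

and the average of these errors up to time $t$ has the same order. By (A1) with $D=m$, the code length under the true conditional probabilities is $tH+O(t^{2/3})$ almost surely. This proves (7). ∎

We turn to the lower bounds. The first step is that a learning machine cannot be trapped.

**Lemma 4:** Let $\mathcal C$ be either the class of finitely generated sources with $H>0$ or the class of positive finitely generated sources. Let a machine learn every source in $\mathcal C$. Fix a source in $\mathcal C$ and a finite set $F$ of states. Then every possible string $y$ has a possible extension $yy'$ with $M_0\cdot yy'\notin F$.

*Proof:* Suppose that $y$ has no such extension. Choose $d\ge m$ larger than every index in the sets $I(M)$, $M\in F$. Some possible $d$-word $w_0$ can be followed by either symbol. By irreducibility there are strings $y_0$ and $y_1$, beginning with 0 and 1 respectively, that lead the chain from $w_0$ back to $w_0$. The possible words $w=w_0y_0y_1$ and $w'=w_0y_1y_0$ are distinct, have the same length, and both end in $w_0$.

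Change the probability of a one after $w$ to a number $\lambda\in(0,1)$ that differs from its old value and from every $q(M)$, $M\in F$. Leave the other conditional probabilities unchanged. The resulting stationary source belongs to $\mathcal C$ and has the same possible strings. With positive probability its sample begins with $y$, and the machine then stays in $F$ forever.

On that event $I(M_t)$ fails to generate the new source for every $t\ge|y|$, because it cannot distinguish $w$ from $w'$. On the same event, consider for each later symbol its code length minus its code length under the true conditional probability. These differences are bounded. Their conditional means are nonnegative, and they are at least some $\delta>0$ after each occurrence of $w$. The strong law for bounded martingale differences and the ergodic theorem show that the lower limit of the per symbol code length exceeds the entropy by at least $\delta\Pr\{w\}>0$.

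So the machine does not learn the new source, a contradiction. ∎

Put $d=2^m|F|$, and let $|y|\ge m$. A shortest extension in Lemma 4 adds at most $d$ symbols, because it repeats no pair consisting of a machine state and an $m$-word. Hence, given any possible history of length at least $m$,

$$\Pr\{\text{the machine is in }F\text{ now and for the next }n\text{ steps}\}\le(1-p^d)^{\lfloor n/d\rfloor}. \tag{A4}$$

This counting of configurations is the idea behind the classical $\log\log$ space bounds [16]. Alone it gives only the constant 1. The next two lemmas supply the second $\log\log t$.

Regard a finite set $F$ as a directed graph whose edges are the transitions that stay in $F$. By a *component* we mean a strongly connected component of this graph. A component is *branching* if it contains a state from which both symbols lead into the component. In Lemmas 5 and 6 the machine satisfies the first hypothesis of Theorem 2.

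**Lemma 5:** If $C$ is a branching component, there are no state $c'\in C$ and string $u$ such that
$$M_0\cdot u=c'\cdot u\in C.$$

*Proof:* Suppose there are. By extending $u$, we may assume that both symbols lead from $c=M_0\cdot u$ into $C$. Choose a nonempty string $y$ with $c\cdot y=c'$, and put $\alpha=yu$. Then $c\cdot\alpha=c$. Choose $\beta$ with $c\cdot\beta=c$ whose first symbol differs from that of $\alpha$. The blocks $\alpha\beta$ and $\beta\alpha$ are distinct and have equal length.

We form from them a comma-free code in the sense of [6]. Let $X$ and $Y$ each consist of $n$ blocks, all chosen independently and fairly, and let $\ell=n|\alpha\beta|$. Consider the event that a specified proper prefix of $X$ or $Y$, of length at least $\ell/2$, is a suffix of a specified one of these words. Its probability is at most $2^{-\lfloor n/2\rfloor}$:

- If the prefix and the suffix belong to different words, one word determines the first $\lfloor n/2\rfloor$ blocks of the other.
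- If they belong to the same word, that word has a specified period of at most $\ell/2$, so its first $\lceil n/2\rceil$ blocks determine the rest.

There are at most $4\ell$ such events. For large $n$ we can thus fix $X\ne Y$ for which none occurs. In a concatenation of copies of $X$ and $Y$, neither word can then occur across a boundary, since one of its two pieces would have length at least $\ell/2$.

Concatenate independent fair choices of $X$ and $Y$, with a uniformly distributed phase. This source is stationary and ergodic, with entropy $1/\ell$. It is finitely generated, because the last $2\ell$ symbols reveal the boundaries and the portion of the current word already emitted.

Now $u$ is a suffix of $\alpha$. So $XX$ has a suffix $y^*$ consisting of $u$, then some whole copies of $\alpha$ and $\beta$, and then $X$. The string $y^*$ is possible, and $M_0\cdot y^*=c$. Since $y^*$ ends in $X$, every possible continuation is a prefix of a concatenation of $X$'s and $Y$'s. All such continuations keep the machine among the finitely many states of the loops $\alpha$ and $\beta$ at $c$. This contradicts Lemma 4. ∎

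The following bound is in the spirit of Kac's recurrence theorem [8].

**Lemma 6:** For every finitely generated source with $H>0$, and all integers $T\ge m$ and $N\ge2$,

$$\Pr\{M_T,M_{T+1},\ldots,M_{NT}\text{ lie in one component of }F\}\le\frac{|F|}{N}+(1-p)^{\lfloor T/2^m\rfloor}. \tag{A5}$$

*Proof:* To stay in a nonbranching component, the input must follow one continuation determined by $M_T$. Among any $2^m$ consecutive steps there is one at which both symbols are possible, since otherwise the source would have a closed deterministic cycle. This accounts for the second term.

For the first term, start $N$ copies of the machine on the same sample, with copy $i$ reading $x(iT+1),x(iT+2),\ldots$, where $0\le i<N$. Let $E_i$ be the event that copy $i$ stays in one branching component from its own step $T$ through its own step $NT$. By stationarity, all the $E_i$ have the same probability.

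Suppose that $E_i$ and $E_{i'}$ both occur, with $i<i'$. At sample time $i'T$, copy $i$ is in a state $c'$ of its branching component, while copy $i'$ is in $M_0$. Both then read $u=x(i'T+1)\cdots x(NT)$, after which copy $i$ is still in that component. By Lemma 5, the two copies are in different states at time $NT$. Both states belong to $F$.

Thus at most $|F|$ of the events occur together. Taking expectations gives $N\Pr(E_0)\le|F|$. ∎

*Proof of Theorem 2:* Fix a source with $H>0$, and choose $0<\gamma\le1$ with $p^{2^m\gamma}\ge2^{-1/8}$. For a large integer $n$, let $b$ be the largest integer such that

$$2^{b+1}\le\frac{\gamma n^2}{30\log n}, \tag{A6}$$

and let $F$ be the set of states of length at most $b$. Then $|F|<2^{b+1}\le n^2$. Put

$$N=n^5,\qquad J=\Big\lfloor\frac{\lfloor n/2\rfloor}{5\log n}\Big\rfloor,\qquad T_i=2^{\lceil n/2\rceil}N^i\quad(0\le i\le J),$$

so that $T_J\le2^n$. Almost surely, the following two statements hold for all large $n$.

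i) In none of the intervals $[T_i,T_{i+1}]$, $i<J$, does the machine stay in a single component. By (A5), the probability of failure is $O(n^{-2})$.

ii) No stay in a component of at most $\gamma n$ states, counted from a time in $[m,2^n]$, lasts $2^{n/4}$ steps. By (A4), the probability of failure is at most $2^n\exp(-2^{n/10})$ for large $n$.

Take such an $n$, and suppose that $L(2^n)\le b$. The machine then stays in $F$ up to time $2^n$, so during this time it never returns to a component it has left. In the interval $[T_i,T_{i+1}]$ it visits at most $n^2$ components. It therefore spends at least $2^{n/2}/n^2$ consecutive times in one of them, say $C_i$. By ii), $|C_i|>\gamma n$.

If $C_i=C_{i'}$ with $i'\ge i+2$, the machine would stay in this component throughout $[T_{i+1},T_{i+2}]$, contrary to i). Hence $C_0,C_2,C_4,\ldots$ are disjoint, and

$$|F|\ge\frac J2\,\gamma n=(1+o(1))\frac{\gamma n^2}{20\log n}.$$

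This contradicts (A6). Therefore $L(2^n)>b=2\log n-\log\log n-O(1)$ for all large $n$. Taking $n=\lfloor\log t\rfloor$ proves (8).

Now let $H=0$. The sample has some period $d$, and each of its phases has positive probability. If a state occurred twice at times congruent modulo $d$, the machine would cycle forever. Since $0<q<1$, its per symbol code length would then have a positive limit, contrary to (5). Hence $t\le d\,2^{L(t)+1}$. ∎

*Proof of Theorem 3:* 1) Take $a=0$, and replace Record by a wait for $2^k$ consecutive zeros. For a positive source this wait ends almost surely, so Lemma 2 gives (4) and (5) as before. A given stretch of $n$ symbols consists of zeros with probability at most $(1-p)^n$. By the Borel–Cantelli lemma, the longest run of zeros up to time $t$ is $O(\log t)$ almost surely. Hence $k\le\log\log t+O(1)$, and the state takes $k+O(\log^2k)$ bits.

2) With $\gamma$ as above, let $b$ be the largest integer with $2^{b+1}\le\gamma n$, and apply (A4) to the set of states of length at most $b$. The probability that $L(2^n)\le b$ is summable in $n$. Hence $L(2^n)\ge\log n-O(1)$ almost surely.

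3) For $i\ge1$, let $F_i$ be the set of states of length at most $2^i$, and put $W_i=2^{2^i+1}$. By Lemma 4 for fair coin flips, every reachable state in $F_i$ can be led out of $F_i$ by a word of length at most $W_i$.

We combine these words as in the standard construction for automata with a sink (see [15]). Treat the reachable states of $F_i$ in turn. If the word built so far has not yet led the current starting state out of $F_i$, append a word of length at most $W_i$ that does. This yields one word $e_i$, of length at most $W_i^2$, during which the machine is outside $F_i$ at some moment, whatever reachable state it starts from.

By Bertrand's postulate, choose primes $P_i$ with
$$2^{i+1}W_i^2\le P_i\le2^{i+2}W_i^2.$$
They are distinct. Let $U_i$ be independent and uniform modulo $P_i$. Start with an independent sequence of fair coin flips, and write $e_i$ over it beginning at every position congruent to $U_i$ modulo $P_i$, with larger $i$ taking precedence. Since $\sum W_i^2/P_i\le1/2$, almost surely each position is overwritten only finitely often, and the process is well defined.

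It is a factor of the product of a Bernoulli shift and the ergodic rotation on $\prod_i\mathbb Z/P_i\mathbb Z$, so it is stationary and ergodic. Given the $U_i$, the untouched positions carry independent fair bits, and each position is untouched with probability at least $1/2$. Hence $H\ge1/2$.

A copy of $e_i$ is written inside $[1,2P_i]$. Since $2P_i\le W_{i+1}^2$, the probability that a word of higher index meets this interval is at most

$$\sum_{i'>i}\frac{2P_i+W_{i'}^2}{P_{i'}}\le2^{-i}.$$

Almost surely the copy is thus intact for all large $i$, and then $L(2P_i)>2^i$. As $\log(2P_i)\le2^{i+1}+i+5$, the assertion follows. ∎
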